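# A short proof of the N-iteration bound for scenario decomposition along binding constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rysz, Vinel, Krokhmal, and Pasiliao (2015) introduced a decomposition algorithm for stochastic programs with $N$ scenarios and a risk measure built from a convex certainty equivalent. The algorithm aggregates the scenario constraints and repeatedly isolates those that are binding in a subproblem. Their main theorem says that it finds an optimal solution or detects infeasibility within $N$ iterations. We prove this by taking one convex combination of two points that the algorithm has already computed, with no auxiliary program and no duality. One correction is necessary: the authors' displayed formula for the binding constraints omits losses equal to the tail cutoff, and read literally it can make the algorithm run forever. We prove the bound for the full binding set, for the sorting procedure that they give for computing the set, and for the displayed formula whenever the cutoff differs from every loss or satisfies their optimality equation.

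**Keywords:** Stochastic optimization, risk measures, certainty equivalent, scenario decomposition, binding constraints, finite termination.

## 1 Introduction and Motivation

A stochastic program with a tail risk measure has one constraint for each of its $N$ scenarios, although only the scenarios with large losses affect the risk of a given decision. It is therefore natural to merge these constraints and to restore individual ones as they are needed. Espinoza and Moreno (2014) did this for linear programs with Conditional Value-at-Risk (CVaR), refining the aggregation by means of dual information. Song and Luedtke (2015) developed a related partition method for two-stage programs with fixed recourse. Mínguez, van Ackooij, and García-Bertrand (2021) studied constraint generation for risk-averse two-stage programs.

Rysz et al. (2015) extended the aggregation approach to nonlinear risk measures defined by certainty equivalents. Their Theorem 3 bounds the number of iterations by $N$, and theirs is the only proof of it that we know. That proof constructs an auxiliary program by aggregating the nonbinding constraints of the subproblem, and asserts that the optimum is preserved. It then uses the special shape of the partition to rewrite the master problem, and sums inequalities to carry the master solution over to the auxiliary program.

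In this note we replace these steps by one observation. If the stopping test fails, the master solution must violate a binding constraint of the subproblem, since otherwise a small step toward it would improve the subproblem's optimum. The small step is the textbook device for showing that local minima of convex programs are global (Boyd and Vandenberghe, 2004, Section 4.2.2), and it underlies the folklore fact that slack constraints can be deleted. The algorithm, its stopping test, and the idea of counting the sets in the partition are due to Rysz et al. Our contribution is the direct argument, together with the treatment of losses that equal the cutoff.

The latter point affects the statement of the theorem. We prefix "R" to equation numbers from the manuscript version of Rysz et al. (2015). That paper specifies the scenarios to be isolated in three ways: in words, as those with binding constraints; by formula (R17); and by a sorting procedure. The three are not equivalent. We prove the theorem for the first and the third with no added assumptions. For the literal formula (R17) it is false in general, and we prove it under a condition on the cutoff.

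Section 2 describes the model. Section 3 gives the algorithm and the complete proof, and Section 3.1 treats the two other specifications. Section 4 contains the counterexample.

## 2 Risk Measures Defined by Certainty Equivalents

Let $\mathcal N=\{1,\dots,N\}$ index scenarios with probabilities $\pi_j>0$ that sum to one, and let $\alpha\in(0,1)$. Given a function $v$ that measures dissatisfaction with a loss, the *certainty equivalent* of $\mathbf w=(w_1,\dots,w_N)\ge\mathbf 0$ is

$$\mathrm{CE}(\mathbf w)=v^{-1}\Big(\sum_{j\in\mathcal N}\pi_j v(w_j)\Big).$$

We adopt the assumption of Rysz et al., which is needed only for nonnegative arguments:

**(U1)** *On $[0,\infty)$, $v$ is convex, strictly increasing, and continuously differentiable, with $v(0)=0$; and $\mathrm{CE}$ is convex on $\mathbb R^N_+$.*

The risk of a loss vector $X$ is

$$\rho(X)=\min_\eta\ \eta+(1-\alpha)^{-1}\mathrm{CE}\big((X-\eta)_+\big),$$

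where $t_+=\max\{t,0\}$, and a minimizing $\eta$ is called a *cutoff*. The choices $v(t)=t$, $v(t)=t^p$ with $p>1$, and $v(t)=e^t-1$ give, respectively, CVaR (Rockafellar and Uryasev, 2000), higher-moment coherent risk (Krokhmal, 2007), and log-exponential convex risk (Vinel and Krokhmal, 2015).

### 2.1 The Stochastic Program

Let $X_j(\mathbf x)$ be the loss in scenario $j$ under a decision $\mathbf x\in C\subset\mathbb R^n$. The task is to minimize $g(\mathbf x)$ subject to $\rho(X(\mathbf x))\le h(\mathbf x)$. Collect the auxiliary variables in $\mathbf z=(\eta,w_0,\mathbf w)$ and put

$$f(\mathbf z)=\eta+(1-\alpha)^{-1}w_0,\qquad Z=\{\mathbf z:\ \mathbf w\ge\mathbf 0,\ w_0\ge\mathrm{CE}(\mathbf w)\}.$$

The function $f$ is linear, and $Z$ is convex by (U1). In this notation, problem (R13) reads

$$
\begin{aligned}
\min\quad & g(\mathbf x)\\
\text{s.t.}\quad & \mathbf x\in C,\quad \mathbf z\in Z,\quad f(\mathbf z)\le h(\mathbf x),\\
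& w_j+\eta\ge X_j(\mathbf x),\quad j\in\mathcal N.
\end{aligned}\tag{1}
$$

## 3 The Algorithm and Its Iteration Bound

For a partition $\mathcal P$ of $\mathcal N$ into nonempty *blocks*, the *master problem* is

$$
\begin{aligned}
\min\quad & g(\mathbf x)\\
\text{s.t.}\quad & \mathbf x\in C,\quad \mathbf z\in Z,\quad f(\mathbf z)\le h(\mathbf x),\\
& \sum_{j\in\mathcal S}(w_j+\eta)\ge\sum_{j\in\mathcal S}X_j(\mathbf x),\quad \mathcal S\in\mathcal P.
\end{aligned}\tag{2}
$$

For a fixed decision $\mathbf x^*$, the *subproblem* is

$$\min\big\{f(\mathbf z):\ \mathbf z\in Z,\ \ w_j+\eta\ge X_j(\mathbf x^*),\ j\in\mathcal N\big\}.\tag{3}$$

We call the $j$-th scenario inequality of (3) *constraint $j$*. The minimum in (3) is attained. Indeed, Jensen's inequality gives $w_0\ge\sum_j\pi_jw_j\ge\big(\sum_j\pi_jX_j(\mathbf x^*)-\eta\big)_+$ on the nonempty closed feasible set, so an upper bound on $f$ bounds $\eta$, then $w_0$, then $\mathbf w$.

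The algorithm is as follows. An iteration begins each time Step 1 is executed. As in the original description, Step 1 presupposes that a feasible master problem has an optimal solution (see Remark 1).

**Step 0:** Set $\mathcal P=\{\mathcal N\}$.

**Step 1:** If (2) is infeasible, stop and declare (1) infeasible. Otherwise take an optimal solution $(\mathbf x^*,\mathbf z^*)$ of (2).

**Step 2:** Take an optimal solution $\mathbf z^{**}$ of (3). If $f(\mathbf z^{**})\le h(\mathbf x^*)$, stop and return $(\mathbf x^*,\mathbf z^{**})$.

**Step 3:** Find the constraints that are binding at $\mathbf z^{**}$,

$$\mathcal J=\{j\in\mathcal N:\ w_j^{**}+\eta^{**}=X_j(\mathbf x^*)\}.\tag{4}$$

Move each $j\in\mathcal J$ into a block of its own, discard empty blocks, and go to Step 1.

**Theorem 1** *Let $v$ satisfy (U1), let $g$ and all $X_j$ be convex, let $h$ be concave, and let $C$ be convex and compact. Whichever optimal solutions are taken in Steps 1 and 2, the algorithm with the binding set (4) stops within $N$ iterations. It either returns an optimal solution of (1) or correctly declares (1) infeasible.*

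**Proof:** Problem (2) is a relaxation of (1). Hence a declaration in Step 1 is correct, and a point returned in Step 2, being feasible for (1), is optimal.

Suppose that an iteration reaches Step 3, so that

$$f(\mathbf z^*)\le h(\mathbf x^*)<f(\mathbf z^{**}).\tag{5}$$

Then *$\mathbf z^*$ violates some constraint $j\in\mathcal J$*. If not, consider $(1-\varepsilon)\mathbf z^{**}+\varepsilon\mathbf z^*\in Z$ for small $\varepsilon>0$. This point satisfies the constraints in $\mathcal J$ because both endpoints do, and the remaining ones because they are strict at $\mathbf z^{**}$. By (5) it has a smaller value of $f$ than $\mathbf z^{**}$, which contradicts optimality in (3).

This $j$ is not alone in its block, for otherwise (2) would have imposed constraint $j$ on $\mathbf z^*$. So Step 3 increases the number of blocks. That number starts at $1$ and cannot exceed $N$, so Step 3 is executed at most $N-1$ times. $\square$

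**Remark 1** Once the solutions in Steps 1 and 2 exist, the proof uses only the convexity of $Z$. The assumptions on $g$, $h$, $X_j$, and $C$ play no role, so integer decisions, for example, are allowed. Moreover, the iteration count uses only the feasibility of $(\mathbf x^*,\mathbf z^*)$. If Step 1 supplies a feasible point within $\delta$ of the infimum of (2), the bound $N$ still holds, and any returned point is feasible and $\delta$-optimal for (1).

### 3.1 The Other Two Specifications of the Set $\mathcal J$

This subsection is not needed for Theorem 1. It extends the bound to the other descriptions of Step 3 in Rysz et al. (2015).

Write $X_j=X_j(\mathbf x^*)$. Since $\mathrm{CE}$ is strictly increasing in each coordinate, $w_j^{**}=(X_j-\eta^{**})_+$. Thus (4) and (R17) define, respectively,

$$\mathcal J=\{j:X_j\ge\eta^{**}\}\qquad\text{and}\qquad\mathcal J_>=\{j:X_j>\eta^{**}\}.$$

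Call $(\mathcal I,t)$ a *tail pair* if $X_j\ge t$ for $j\in\mathcal I$ and $X_j\le t$ for $j\in\mathcal N\setminus\mathcal I$. For such a pair, put

$$u_j=(X_j-t)_+,\qquad q_j=\frac{\pi_jv'(u_j)}{v'(\mathrm{CE}(\mathbf u))},\qquad T(\mathcal I,t)=1-\alpha-\sum_{j\in\mathcal I}q_j.$$

Any condition on $T$ is understood to require that the denominator be nonzero. The optimality equation (R22) then says that $T(\mathcal J_>,\eta^{**})=0$.

The sorting procedure (R24)–(R25) orders the scenarios so that $X_{(1)}\le\dots\le X_{(N)}$. For $m=N-1,\dots,1$, it examines the tail pair formed by the last $N-m$ scenarios and $t=X_{(m)}$. It returns the first set $\mathcal I$ with $T(\mathcal I,t)\le0$, and returns $\mathcal N$ if there is none.

**Proposition 1** *Theorem 1 remains valid if each execution of Step 3 isolates a set that contains either $\mathcal J$ or the set $\mathcal I$ of a tail pair with $T(\mathcal I,t)\le0$. In particular, it holds:*

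*(a) for the sorting procedure;*

*(b) for formula (R17), provided that at each execution of Step 3 the cutoff $\eta^{**}$ differs from every $X_j$ or satisfies (R22).*

**Proof:** The count in Theorem 1 needs only that the isolated set contain a constraint violated by $\mathbf z^*$, and this has been shown for $\mathcal J$. Let $(\mathcal I,t)$ be a tail pair with $T(\mathcal I,t)\le0$, and suppose that $\mathbf z^*$ satisfies every constraint in $\mathcal I$.

If $\eta^*\ge t$, then $w_j^*+\eta^*\ge t\ge X_j$ for $j\notin\mathcal I$. So $\mathbf z^*$ is feasible for (3), which contradicts (5).

If $\eta^*<t$, then $w_j^*-u_j\ge t-\eta^*$ for $j\in\mathcal I$, and $w_j^*-u_j\ge0$ otherwise. By the chain rule, $\mathbf q\ge\mathbf 0$ is the gradient of $\mathrm{CE}$ at $\mathbf u$ relative to $\mathbb R^N_+$. Convexity and $T(\mathcal I,t)\le 0$ give

$$w_0^*\ \ge\ \mathrm{CE}(\mathbf w^*)\ \ge\ \mathrm{CE}(\mathbf u)+\sum_{j\in\mathcal N}q_j(w_j^*-u_j)\ \ge\ \mathrm{CE}(\mathbf u)+(1-\alpha)(t-\eta^*).$$

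Hence $f(\mathbf z^*)\ge f(t,\mathrm{CE}(\mathbf u),\mathbf u)$. The point $(t,\mathrm{CE}(\mathbf u),\mathbf u)$ is feasible for (3), so this again contradicts (5).

Statement (a) follows from the description of the procedure. In (b), either $\mathcal J_>=\mathcal J$, or $(\mathcal J_>,\eta^{**})$ is a tail pair with $T=0$. $\square$

## 4 An Example: Losses at the Cutoff

The proviso in Proposition 1(b) cannot be dropped.

**Proposition 2** *For every $v$ satisfying (U1), there is a feasible instance with $N=2$ that meets the assumptions of Theorem 1, and on which the algorithm never stops if $\mathcal J$ is replaced by $\mathcal J_>$.*

**Proof:** Take

$$\pi_1=\pi_2=\tfrac12,\quad \alpha=\tfrac34,\quad C=[0,1],\quad g(x)=h(x)=x,\quad X_1\equiv-1,\quad X_2\equiv1.$$

By Jensen's inequality, every feasible point of (3) has $w_0\ge w_2/2$, and so

$$f(\mathbf z)=\eta+4w_0\ \ge\ \eta+2(1-\eta)_+=1+|1-\eta|.$$

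Therefore (3) has the unique solution $\eta^{**}=1$, $w_0^{**}=0$, $\mathbf w^{**}=\mathbf 0$, with value $1$. In particular, (1) is feasible with $x=1$.

The initial master problem has the single scenario inequality $w_1+w_2+2\eta\ge0$. It admits $(x,\mathbf z)=(0,\mathbf 0)$, so $x^*=0$ and the test in Step 2 fails. But $\mathcal J_>=\emptyset$, so the partition is unchanged and the iteration repeats forever. $\square$

The step of the original proof that fails here is the assertion that the subproblem's solution stays optimal for the auxiliary program (R19). In the example, $\mathbf z=\mathbf 0$ is feasible for (R19) and has value $0<1$. With the binding set $\mathcal J=\{2\}$, the algorithm solves the example in two iterations.

**Remark 2** An implementation based on (R17) needs only a small repair: use $\mathcal J_>$ when it changes the partition, and $\mathcal J$ otherwise. By the proof of Theorem 1, every execution of Step 3 then increases the number of blocks, so the bound $N$ holds with no condition on the cutoff.

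## 5 Conclusions

When all binding scenario constraints are isolated, the $N$-iteration bound of Rysz et al. (2015) follows from one convex combination and a count of blocks. A gradient inequality extends the bound to their sorting procedure. Their displayed formula leaves out the scenarios whose loss equals the cutoff, and these cannot always be omitted.
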